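# Exact Optimal Execution Quotes under Bounded Stochastic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the problem of liquidating a position through sequential limit orders when the drift and volatility of the reference price are random. Fill intensities are exponential in the quote depth, and no quote bound is binding. The drift and volatility may be any bounded exogenous processes, with no Markov or smallness condition. For expected wealth and for CARA utility, each with or without a running inventory penalty, we express the value and the optimal quote as geometrically convergent series. The leading term is the deterministic solution of Yu (2026), and the other terms follow from an explicit linear triangular recursion. We prove a verification theorem and bound the loss caused by truncation. Uniformly over the model parameters, the geometric rate is the best possible for quotes that are polynomial in the drift, already for one unit of inventory. For risk-neutral criteria and uniformly ergodic Markov signals, the rate does not depend on the horizon. In a class of finite-state examples, quoting with the signal frozen at its current value loses an amount that grows logarithmically with the horizon.

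**Keywords:** Optimal execution; limit orders; stochastic signals; stochastic volatility; backward equations; convergent expansions; verification.

## 1 Introduction

A trader who sells through limit orders must keep deciding how far from the reference price to quote. A deeper quote earns more when it is filled, but it leaves the position open for longer. The right depth therefore depends on what the trader expects the price to do. Short-term forecasts change many times during one liquidation, and the optimal quote has to account for these future changes.

With deterministic coefficients and exponential fill intensities, a logarithmic substitution makes the problem linear. This structure appears in the pricing model of Gallego and van Ryzin [14] and in the liquidation models of Guéant et al. [16] and Bayraktar and Ludkovski [6], which are one-sided counterparts of the model of Avellaneda and Stoikov [2]. The closest work to ours is Yu [20]. It treats four criteria, reduces all of them to one triangular system of ordinary differential equations, solves that system, and verifies optimality when the quote bounds do not bind. Barzykin et al. [5] have since obtained a related explicit solution with passive price impact and no exogenous signal.

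The model of [20] allows bounded progressively measurable drift and volatility, but it is solved only when both are deterministic. For a random signal, [20] proposes inserting the current value into the constant-coefficient formula, and notes that this is not an exact reduction. The obstruction is that conditional expectation does not commute with the logarithm, so the substitution no longer gives a linear equation.

Related work on random coefficients is mostly approximate. Fodra and Labadie [12] solve a two-sided problem exactly in the absence of inventory limits and penalties, and expand to first order in the penalty. Cartea et al. [7] use a low-order expansion in a model with short-term alpha. Cartea and Wang [8], Barucci et al. [3] and Gennaro et al. [15] use numerical solution, approximate closed forms and signatures, respectively. In dynamic pricing, Chen and Farias [9] prove performance guarantees for reoptimized rules under a random market size. We know of no earlier expansion of the optimal liquidation quote that is proved to converge for signals of arbitrary strength.

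Our main result, Theorem 3.6, removes the restriction to deterministic coefficients for all four criteria. Suppose that the drift and volatility are bounded and independent of the noise that generates the fills, and that quote bounds do not bind. Then the optimal quote is

$$
\delta^*(t,q)=\bar\delta(t,q)+\frac1\kappa\sum_{n\ge1}c_n(t,q)\rho^n,
\qquad |c_n|\le\frac4\nu,\qquad \rho=\tanh\frac{\nu\Theta}{4}<1 .
$$

Here $\bar\delta$ is the quote of [20] for any chosen deterministic reference model, and $\kappa$ is the decay rate of the fill intensity. The number $\Theta$ measures the departure from the reference model and is always finite. The constant $\nu\ge1$ equals one unless risk aversion is large. Each $c_n$ is obtained from the reference solution by finitely many products, time integrals and conditional expectations. For polynomial signals these steps reduce to finite-dimensional linear equations.

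Truncation after $m$ terms gives a quote that is polynomial of degree at most $m$ in the drift. Its error is $O(\rho^m)$ and its loss is $O(\rho^{2m})$, uniformly in the liquidity level $\lambda$ and the penalties. Convergence can be slow when $\Theta$ is large. Theorem 5.1 shows that this cannot be avoided: no polynomial rule has a better uniform geometric rate, even for one unit of inventory.

We also study long horizons for risk-neutral criteria and uniformly ergodic Markov signals. The growth of the quote is then governed by the mean of the drift. When this mean is zero and there is no running penalty, we find the quote in closed form up to a vanishing error. If in addition the signal has finitely many states and the drift never vanishes, the frozen-signal rule loses the entire leading term of the optimal gain.

The proof combines several known ideas. Verification follows the martingale optimality principle, as in Hu et al. [17]. Systems of backward equations indexed by the number of jumps occur in Kharroubi and Lim [18], and order-by-order linearization of backward equations occurs in Fujii and Takahashi [13]. Conformal re-expansion is classical; see Costin and Dunne [10]. Keeping complex quantities in a sector, so that their logarithms can be expanded, is the approach of Barvinok [4] to partition functions. The lower bound uses the symmetrization of Minsky and Papert [19]. The main new step is Proposition 3.5, which shows that the value of the nonlinear control problem is holomorphic in the signal strength on an explicit strip around the whole real axis.

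Section 2 sets up the model. Section 3 constructs the solution, and Section 4 verifies it. Section 5 compares the truncated quotes with other polynomial rules. Section 6 treats long horizons, and Section 7 concludes. The appendix proves Proposition 3.5.

## 2 The model and control problems

Fix $T>0$. Market information is a filtration $\mathbb G=(\mathcal G_t)$ satisfying the usual conditions, with $\mathcal G_0$ trivial. The reference price follows

$$
dM_t=g_t\,dt+\sigma_t\,dW_t,\qquad g_t=g(s_t),
$$

where $W$ is a $\mathbb G$-Brownian motion and $s$ is the signal. Fills are generated by a Poisson random measure $\Pi$ on $(0,T]\times(0,\infty)$ with Lebesgue intensity. Let $\mathbb F=(\mathcal F_t)$ be the usual augmentation of the filtration generated by $\mathbb G$ and $\Pi$. For a quote process $\delta$, the number of fills, the inventory and the cash satisfy

$$
N_t=\int_{(0,t]\times(0,\infty)}\mathbf 1_{\{y\le\lambda^\delta_u\}}\,\Pi(du,dy),
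\qquad \lambda_t^\delta=\lambda e^{-\kappa\delta_t}\mathbf 1_{\{Q_{t-}>0\}},
$$

$$
Q_t=Q_0-N_t,\qquad dX_t=(M_t-a+b\delta_t)\,dN_t .
$$

**Assumption 2.1.** The following conditions hold throughout.

- **(A1)** $Q_0\in\mathbb N$, $\lambda,\kappa,b>0$ and $a\ge0$. The penalties $I,J:\{0,\dots,Q_0\}\to\mathbb R_+$ vanish at zero.
- **(A2)** The processes $g_t$ and $\sigma_t$ are bounded and $\mathbb G$-progressively measurable.
- **(A3)** $\Pi$ is independent of $\mathcal G_T$.
- **(A4)** The admissible set $\mathcal A$ consists of all bounded $\mathbb F$-predictable processes.

Condition (A3) says that the market is exogenous to the trader's fills. The signal may jump, may depend on its whole past, and may be correlated with $W$. Fixed quote bounds are discussed in Remark 4.2.

### 2.1 The four criteria

The penalized terminal wealth is

$$
\Gamma^\delta=X_T+Q_T\bigl(M_T-I(Q_T)\bigr)-\int_0^TJ(Q_u)\,du .
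$$

Cases I and II of [20] maximize $\mathbb E\Gamma^\delta$. Cases III and IV maximize $\mathbb E[-e^{-\gamma\Gamma^\delta}]$ with $\gamma>0$. In Cases I and III, $J=0$. We put $\gamma=0$ in Cases I and II, and define

$$
k=\frac\kappa b,\qquad \eta=\frac\gamma k,\qquad \nu=\max\{1,\eta\},\qquad
U(y)=\frac{1-e^{-\eta y}}{\eta},\qquad \ell=\frac{\log(1+\eta)}{\eta}.
$$

For $\eta=0$ the last two expressions mean $U(y)=y$ and $\ell=1$. All four problems then amount to maximizing $\mathbb E\,U(k\Gamma^\delta)$. We measure performance from time $t$ onward by the certainty equivalent

$$
\mathrm{CE}_t(\delta)=\frac1kU^{-1}\Bigl(\mathbb E\bigl[U(k\Gamma^\delta)\mid\mathcal F_t\bigr]\Bigr)+\int_0^tJ(Q_u)\,du .
$$

The coefficients of the problem are

$$
A_t(q)=k\Bigl(qg_t-\tfrac12\gamma\sigma_t^2q^2-J(q)\Bigr),\qquad
C=\frac{\lambda e^{-ka-\ell}}{1+\eta},\qquad G_q=e^{-kqI(q)} .
$$

They agree with those of [20], except that $A$ is now random.

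## 3 Solution to the optimal control problems

Let $\mathcal S$ be the Banach algebra of bounded càdlàg $\mathbb G$-adapted processes, with norm $\sup_t\|Y_t\|_\infty$. We write $[z^n]F$ for the coefficient of $z^n$ in a power series $F$.

### 3.1 The deterministic reference model

Choose bounded measurable deterministic functions $\bar g$ and $\bar\sigma$. Let $\bar A$ be the corresponding coefficient, and put $B=A-\bar A$. Define $w(t,0)=1$ and

$$
w(t,q)=G_qe^{\int_t^T\bar A_r(q)dr}+C\int_t^Te^{\int_t^u\bar A_r(q)dr}\,w(u,q-1)\,du . \tag{3.1}
$$

These functions are continuous and positive. For constant reference coefficients, [20] gives

$$
w(t,q)=\sum_{j=0}^qC^{q-j}G_j\,\Phi_{j,q}(T-t),
$$

where $\Phi_{j,q}(\tau)$ is the divided difference of $x\mapsto e^{x\tau}$ at $\bar A(j),\dots,\bar A(q)$. For $q\ge1$ set

$$
\bar\delta(t,q)=\frac ab+\frac1\kappa\Bigl(\ell+\log\frac{w(t,q)}{w(t,q-1)}\Bigr),
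\qquad \mu(t,q)=C\,\frac{w(t,q-1)}{w(t,q)} .
$$

Then $\bar\delta$ is the optimal quote of the reference model, and $\partial_t\log w=-\bar A-\mu$ almost everywhere.

### 3.2 A triangular system of backward equations

Let $\mathbb P^q$ be the probability measure on $\mathcal G_T$ with density process

$$
\mathcal E^q_t=\exp\Bigl(-\gamma q\int_0^t\sigma_u\,dW_u-\tfrac12\gamma^2q^2\int_0^t\sigma_u^2\,du\Bigr).
$$

Write $\mathbb E_t^q$ and $\mathbb E_t$ for conditional expectation given $\mathcal G_t$ under $\mathbb P^q$ and $\mathbb P$. They coincide in Cases I and II. For bounded $\xi$ define

$$
\mathcal C^q_t[\xi]=U^{-1}\bigl(\mathbb E_t^q\,U(\xi)\bigr).
$$

This operator is monotone, has the tower property, and commutes with the addition of bounded $\mathcal G_t$-measurable variables. In particular, it is 1-Lipschitz in $L^\infty$.

For $Y\in\mathcal S$ and bounded progressive $f$, the following three statements are equivalent:

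$$
\begin{aligned}
&Y_t=\mathcal C^q_t\Bigl[Y_T+\int_t^Tf_u\,du\Bigr]\text{ for all }t;\\
&U\Bigl(Y_t+\int_0^tf_u\,du\Bigr)\text{ is a }\mathbb P^q\text{-martingale};\\
&U(Y_t)+\int_0^te^{-\eta Y_u}f_u\,du\text{ is a }\mathbb P^q\text{-martingale}.
\end{aligned}\tag{3.2}
$$

The first equivalence follows by adding $F_t=\int_0^tf_u\,du$ to both sides. The second follows from the product rule, which gives $dU(Y+F)=e^{-\eta F}\bigl(dU(Y)+e^{-\eta Y}dF\bigr)$.

We join the reference model to the true one by setting $A^z=\bar A+zB$. The measures $\mathbb P^q$ do not depend on $z$.

**Lemma 3.1 (Existence and uniqueness).** *For every real $z$ there are unique processes $Y^z(q)\in\mathcal S$ with $Y^z(0)=0$ and*

$$
Y^z_t(q)=\mathcal C^q_t\Bigl[\log G_q+\int_t^T\bigl(A^z_u(q)+Ce^{Y^z_u(q-1)-Y^z_u(q)}\bigr)du\Bigr],\qquad 1\le q\le Q_0. \tag{3.3}
$$

*Moreover, $Y^0=\log w$.*

*Proof.* Suppose that $Y^z(q-1)$ is known. Put $L_0=\max_j\bigl(|\log G_j|+T\|A^z(j)\|_\infty\bigr)$. The exponential term is positive, so every solution is at least $-L_0$. The same is true if $e^{-Y^z(q)}$ is replaced by $e^{-\max\{Y^z(q),-L_0\}}$. The two equations therefore have the same solutions.

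The modified integrand is bounded, and it is Lipschitz in $Y^z(q)$ with some constant $L$. Hence the modified right side is a contraction on $\mathcal S$ for the norm $\sup_te^{2Lt}\|Y_t\|_\infty$. The last claim follows from $\partial_t\log w=-\bar A-\mu$. ∎

Section 4 shows that $Y:=Y^1$ determines the value and the optimal quote. We now compute it.

### 3.3 The correction terms

For bounded progressive processes $f(\cdot,q)$, define $\mathcal Rf$ by $(\mathcal Rf)(t,0)=0$ and

$$
(\mathcal Rf)(t,q)=\mathbb E^q_t\int_t^Te^{\int_t^u\bar A_r(q)dr}\,\frac{w(u,q)}{w(t,q)}\Bigl(f(u,q)+\mu(u,q)(\mathcal Rf)(u,q-1)\Bigr)du. \tag{3.4}
$$

This is a bounded linear operator with values in $\mathcal S^{Q_0}$, and it has the triangular form of (3.1). Next, let

$$
\Xi(v',v)=(1-\eta v)\bigl(e^{U^{-1}(v')-U^{-1}(v)}-1\bigr)-(v'-v),
\qquad U^{-1}(v)=\sum_{j\ge1}\frac{\eta^{j-1}v^j}{j}.
$$

The power series of $\Xi$ starts with $\frac12(1+\eta)(v'-v)^2$. Define $v_n=\mathcal Rf_n$, where $f_1=B$ and, for $n\ge2$,

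$$
f_n(t,q)=-\eta B_t(q)v_{n-1}(t,q)+\mu(t,q)\,[z^n]\,\Xi\Bigl(\sum_{j=1}^{n-1}v_j(t,q-1)z^j,\ \sum_{j=1}^{n-1}v_j(t,q)z^j\Bigr). \tag{3.5}
$$

For example,

$$
f_2(t,q)=-\eta B_t(q)v_1(t,q)+\tfrac12(1+\eta)\mu(t,q)\bigl(v_1(t,q)-v_1(t,q-1)\bigr)^2 .
$$

By induction, with the measures $\mathbb P^q$ held fixed, $v_n$ is a homogeneous polynomial of degree $n$ in the process $B$.

**Lemma 3.2 (Local expansion).** *For real $z$ near zero, $\sum_nv_nz^n$ converges in $\mathcal S^{Q_0}$, and*

$$
Y_t^z(q)=\log w(t,q)+U^{-1}\Bigl(\sum_{n\ge1}v_n(t,q)z^n\Bigr).
$$

*Proof.* Put $D=Y^z-\log w$. Equation (3.3) becomes

$$
D_t(q)=\mathcal C_t^q\Bigl[\int_t^T\bigl(zB_u(q)+\mu(u,q)(e^{D_u(q-1)-D_u(q)}-1)\bigr)du\Bigr].
$$

Let $V=U(D)$, so that $e^{-\eta D}=1-\eta V$, and write $V'(q)=V(q-1)$. By (3.2), the last equation is equivalent to

$$
V_t(q)=\mathbb E_t^q\int_t^T\bigl(\mu(V'-V)+zB(1-\eta V)+\mu\,\Xi(V',V)\bigr)(u,q)\,du .
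$$

The kernel in (3.4) equals $\exp(-\int_t^u\mu(r,q)dr)$. Variation of constants therefore gives the equivalent equation

$$
V-\mathcal R\bigl[zB(1-\eta V)+\mu\,\Xi(V',V)\bigr]=0. \tag{3.6}
$$

After complexifying $\mathcal S$, the left side is holomorphic near $(z,V)=(0,0)$. It vanishes at that point, and its derivative in $V$ there is the identity. The implicit function theorem gives a locally unique holomorphic solution $V(z)$.

By uniqueness, $V(z)$ is real for real $z$. It then yields a solution of (3.3), which is $Y^z$ by Lemma 3.1. Comparing coefficients in (3.6) gives (3.5). ∎

### 3.4 Continuation to a strip

Lemma 3.2 need not reach $z=1$. The following quantity controls how far the solution extends into the complex plane. A *schedule* is a nonincreasing function $R:[0,T]\to\{0,\dots,Q_0\}$.

**Definition 3.3.** A number $\Theta>0$ is a *range bound* if at least one of the following holds.

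- **(R1)** There is a deterministic interval of length $\Theta$ that almost surely contains $\int_0^TB_u(R_u)\,du$ for every schedule $R$.
- **(R2)** $\gamma=0$, and the forecast $\phi_t=k\,\mathbb E_t\int_t^T(g_u-\bar g(u))\,du$ stays in a deterministic interval of length $\Theta/Q_0$.

Any positive $\Theta\ge2T\max_q\|B(q)\|_\infty$ satisfies (R1), so a range bound always exists. Condition (R2) can give a much smaller value for a mean-reverting signal.

Set

$$
\mathbb S=\Bigl\{z\in\mathbb C:|\operatorname{Im}z|<\frac{\pi}{\nu\Theta}\Bigr\},\qquad
\psi(\zeta)=\frac4{\nu\Theta}\operatorname{artanh}\zeta,\qquad
\rho=\tanh\frac{\nu\Theta}4 .
$$

The function $\psi$ maps the unit disc conformally onto $\mathbb S$, with $\psi(0)=0$ and $\psi(\rho)=1$.

**Lemma 3.4 (Coefficient bound).** *Let $F:\mathbb S\to L^\infty$ be holomorphic, with $\|\operatorname{Im}F(z)\|_\infty\le\Theta|\operatorname{Im}z|$. Then $F(\psi(\zeta))=F(0)+\sum_{n\ge1}F_n\zeta^n$ for $|\zeta|<1$, where $\|F_n\|_\infty\le4/\nu$. Also $\|F(1)-F(0)\|_\infty\le\Theta$.*

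*Proof.* Since $F$ is real on the real axis, the $F_n$ are real. Hence, for $0<r<1$,

$$
F_nr^n=\frac1\pi\int_0^{2\pi}\operatorname{Im}F\bigl(\psi(re^{i\theta})\bigr)\sin n\theta\,d\theta .
$$

Use $\|\operatorname{Im}F\|_\infty\le\pi/\nu$ and $\int_0^{2\pi}|\sin n\theta|\,d\theta=4$, and let $r\uparrow1$. For real $x$, the derivative $F'(x)=\lim_{y\to0}\operatorname{Im}F(x+iy)/y$ has norm at most $\Theta$. This proves the last claim. ∎

**Proposition 3.5 (Holomorphic extension).** *Let $\Theta$ be a range bound. For each $t$ and $q\ge1$, the maps*

$$
z\mapsto Y^z_t(q),\qquad z\mapsto Y^z_t(q)-Y^z_t(q-1)
$$

*extend from $\mathbb R$ to $\mathbb S$ as functions satisfying the hypotheses of Lemma 3.4.*

*Idea of proof.* We split each time step into a certainty equivalent and a linear update of $e^Y$. The first operation averages $e^{-\eta Y}$, or $Y$ itself if $\eta=0$. The second takes a positive combination of values of $e^Y$. A sector of opening less than $\pi$ is a convex cone, so both operations preserve an interval of imaginary parts whose length is less than $\pi/\nu$. The range bound supplies such intervals for all $z\in\mathbb S$, and Vitali's theorem passes to continuous time. The full proof is in Appendix A.

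### 3.5 Exact optimal quotes in all four cases

Define

$$
h_n(t,q)=[\zeta^n]\,U^{-1}\Bigl(\sum_{j=1}^nv_j(t,q)\,\psi(\zeta)^j\Bigr),\qquad c_n(t,q)=h_n(t,q)-h_n(t,q-1). \tag{3.7}
$$

Each $h_n$ is a polynomial in $v_1,\dots,v_n$. The first two are

$$
h_1=\frac{4}{\nu\Theta}\,v_1,\qquad h_2=\Bigl(\frac{4}{\nu\Theta}\Bigr)^2\Bigl(v_2+\frac\eta2v_1^2\Bigr).
$$

**Theorem 3.6 (Exact solution).** *Under Assumption 2.1, consider any of Cases I–IV, any reference model and any range bound $\Theta$.*

*(i) Almost surely, $|h_n(t,q)|\le4/\nu$ and $|c_n(t,q)|\le4/\nu$ for all $n,q\ge1$ and all $t$.*

*(ii) At time $t$, with cash $x$, price $M$ and inventory $q$, the optimal certainty equivalent is*

$$
x+qM+\frac b\kappa\Bigl(\log w(t,q)+\sum_{n\ge1}h_n(t,q)\rho^n\Bigr). \tag{3.8}
$$

*The optimal feedback quote is*

$$
\delta^*(t,q)=\bar\delta(t,q)+\frac1\kappa\sum_{n\ge1}c_n(t,q)\rho^n . \tag{3.9}
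$$

*It is admissible, and it is unique up to null sets while the inventory is positive. Both series have sums bounded by $\Theta$ in absolute value.*

*(iii) Let $\delta^{(m)}$ be (3.9) with the sum restricted to $n\le m$, and put $\varepsilon_m=\dfrac{4\rho^{m+1}}{\nu(1-\rho)}$. Then $|\delta^{(m)}-\delta^*|\le\varepsilon_m/\kappa$. If $\varepsilon_m\le1/(4\nu)$, then*

$$
0\le\mathrm{CE}_0(\delta^*)-\mathrm{CE}_0(\delta^{(m)})\le\frac{32\,bQ_0}{\nu\kappa}\,\frac{\rho^{2m+2}}{(1-\rho)^2}.
$$

*Proof.* Fix $t$ and $q$, and apply Lemma 3.4 to the two maps of Proposition 3.5. By Lemma 3.2, their Taylor coefficients in $\zeta$ are $h_n(t,q)$ and $c_n(t,q)$. This gives (i) for the fixed $t$. Evaluating at $\zeta=\rho$ gives

$$
Y_t(q)=\log w(t,q)+\sum_{n\ge1}h_n(t,q)\rho^n ,
$$

and the last claim of Lemma 3.4 bounds both sums by $\Theta$. Right-continuity and uniform convergence extend these statements to all $t$ outside one null set.

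Thus (3.9) is the quote (4.1) below, and (ii) follows from Theorem 4.1(i). Summing the geometric tail and applying Theorem 4.1(ii) gives (iii). ∎

**Remark 3.7 (Deterministic coefficients).** If $g$ and $\sigma$ are deterministic, take them as the reference. Then $B=0$, every correction vanishes, and Theorem 3.6 gives the values and quotes of [20].

### 3.6 Polynomial signals

For polynomial processes in the sense of Cuchiero et al. [11], the conditional expectations can be removed.

**Proposition 3.8 (Finite-dimensional form).** *Suppose that $s$ is càdlàg and adapted, with values in a compact subset of a Euclidean space. Let $g_t$ and $\gamma\sigma_t^2$ be polynomials in $s_t$ of degree at most $d_0$. Suppose that for each $q$ there is a linear operator $\mathcal L_q$ on polynomials, not raising the degree, such that*

$$
\mathbb E^q_t\,p(s_u)=(e^{(u-t)\mathcal L_q}p)(s_t),\qquad t\le u .
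$$

*Then $f_n(t,q)$ and $v_n(t,q)$ are polynomials in $s_t$ of degree at most $nd_0$, with deterministic coefficients. Regarded as polynomials, $w_n=wv_n$ solve the finite-dimensional linear system*

$$
\partial_tw_n(t,q)+\bigl(\bar A_t(q)+\mathcal L_q\bigr)w_n(t,q)+Cw_n(t,q-1)+w(t,q)f_n(t,q)=0
$$

*for almost every $t$, with $w_n(T,q)=0$ and $w_n(t,0)=0$.*

*Proof.* We use induction on $n$, and then on $q$. The process $f_1=B$ has degree at most $d_0$. For $n\ge2$, each term of (3.5) is a deterministic multiple of $Bv_{n-1}$ or of a product of $v_j$'s whose indices sum to $n$. So $f_n$ has degree at most $nd_0$. Multiplying (3.4) by $w(t,q)$ gives

$$
w_n(t,q)=\int_t^Te^{\int_t^u\bar A_r(q)dr}\,e^{(u-t)\mathcal L_q}\bigl(w(u,q)f_n(u,q)+Cw_n(u,q-1)\bigr)du .
$$

This preserves the degree bound and is the integral form of the system. ∎

The hypothesis on $s$ covers finite-state Markov chains and Jacobi diffusions in Cases I and II. It covers them in Cases III and IV when $s$ is independent of $W$ and the two generate $\mathbb G$, because the change of measure then leaves the dynamics of $s$ unchanged.

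For example, take $\gamma=0$, a constant $\bar g$, and $g_t=\bar g+s_t$ with $\mathbb E_ts_u=e^{-\theta(u-t)}s_t$. Then

$$
v_1(t,q)=\frac{k\,s_t}{w(t,q)}\sum_{j=1}^qj\,C^{q-j}\int_t^Te^{-\theta(u-t)}\,\Phi_{j,q}(u-t)\,w(u,j)\,du .
$$

The speed of mean reversion, which a frozen-signal quote ignores, thus enters at first order.

## 4 Verification and admissibility

This section uses only Lemma 3.1 and (3.2). A family $\beta(\cdot,q)\in\mathcal S$ is used as a feedback by setting $\delta_t=\beta(t-,Q_{t-})$ until the inventory is exhausted, and $\delta_t=0$ afterwards. We construct the controlled process one fill at a time. After each fill the quote follows a given bounded predictable process, which determines the next fill time from $\Pi$. There are at most $Q_0$ steps, so the resulting control belongs to $\mathcal A$.

**Theorem 4.1 (Verification).** *Let $Y=Y^1$ and*

$$
\delta^*(t,q)=\frac ab+\frac1\kappa\bigl(\ell+Y_t(q)-Y_t(q-1)\bigr). \tag{4.1}
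$$

*For $\delta\in\mathcal A$, put $\xi_t=\kappa\bigl(\delta_t-\delta^*(t-,Q_{t-})\bigr)$ when $Q_{t-}>0$, and $\xi_t=0$ otherwise.*

*(i) We have $\mathrm{CE}_t(\delta)\le X_t+Q_tM_t+Y_t(Q_t)/k$. Equality holds almost surely if and only if $\xi=0$ almost everywhere on $(t,T]\times\Omega$.*

*(ii) If $|\xi|\le\varepsilon\le1/(4\nu)$, then $\mathrm{CE}_0(\delta)\ge\mathrm{CE}_0(\delta^*)-2\nu Q_0\varepsilon^2/k$.*

*Proof.* Put $f_t(q)=Ce^{Y_t(q-1)-Y_t(q)}$ for $q\ge1$ and $f_t(0)=0$. Define

$$
H_t(q)=kq(M_t-M_0)-kJ(q)t+Y_t(q)+\int_0^tf_u(q)\,du .
$$

If $\eta=0$, then $H(q)$ is a martingale by (3.3). If $\eta>0$, then

$$
e^{-\eta H_t(q)}=\mathcal E_t^q\exp\Bigl(-\eta Y_t(q)-\eta\int_0^t\bigl(A_u(q)+f_u(q)\bigr)du\Bigr),
$$

which is a $\mathbb P$-martingale by (3.2). So $U(H(q))$ is a $\mathbb G$-martingale under $\mathbb P$ in all cases. By (A3) it is also an $\mathbb F$-martingale. The countably many jump times of $Y$ are independent of $\Pi$, so almost surely none of them is a fill time.

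For a constant $r\ge0$, consider

$$
Z_t=k\Bigl(X_t+Q_tM_t-\int_0^tJ(Q_u)\,du\Bigr)+Y_t(Q_t)+rN_t .
$$

Then $Z_T=k\Gamma^\delta+rN_T$. Between fills, with inventory $q$, we have $dZ=dH(q)-f(q)\,dt$. At a fill, $Z$ jumps by $\ell+\xi_t+r$. Since $U(y+y')-U(y)=e^{-\eta y}U(y')$,

$$
dU(Z_t)=\sum_q\mathbf 1_{\{Q_{t-}=q\}}e^{-\eta(Z_{t-}-H_{t-}(q))}dU(H_t(q))
+e^{-\eta Z_{t-}}\bigl(U(\ell+\xi_t+r)\,dN_t-f_t(Q_t)\,dt\bigr).
$$

Each of $Z$ and $H(q)$ is a bounded process plus a Brownian integral with bounded integrand. Their running suprema therefore have all exponential moments. It follows that the integrals against $U(H(q))$ and against $N-\int\lambda^\delta dt$ are true martingales.

The definitions of $\ell$, $C$ and $\delta^*$ give

$$
U(\ell+y)=\frac{1+U(y)}{1+\eta},\qquad f_t(Q_t)=\frac{\lambda_t^\delta e^{\xi_t}}{1+\eta}\quad\text{for a.e. }t.
$$

Hence the drift of $U(Z)$ is

$$
\frac{e^{-\eta Z_t}\lambda^\delta_t}{1+\eta}\bigl(1+U(\xi_t+r)-e^{\xi_t}\bigr). \tag{4.2}
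$$

For (i), take $r=0$. We have $U(y)\le y\le e^y-1$, and the second inequality is strict unless $y=0$. So (4.2) is nonpositive and vanishes exactly when $\xi_t=0$. Taking conditional expectations proves (i).

For (ii), take $r=2\nu\varepsilon^2$ and put $v=e^{\xi_t}-1$. Since $\varepsilon\le1/(4\nu)$, we have $|v|\le1.14\varepsilon$, $v-\xi_t\le0.55\varepsilon^2$ and $\eta|v|\le1/2$. Therefore

$$
U^{-1}(v)\le v+\eta v^2\le\xi_t+(0.55+1.3\eta)\varepsilon^2\le\xi_t+r .
$$

Thus (4.2) is nonnegative, and $\mathbb E\,U(k\Gamma^\delta+rQ_0)\ge\mathbb E\,U(Z_T)\ge U(Z_0)$. By (i), $Z_0=k\,\mathrm{CE}_0(\delta^*)$. Applying $U^{-1}$ proves (ii). ∎

**Remark 4.2 (Quote bounds).** If quotes must lie in $[\delta_{\min},\delta_{\max}]$, then $\delta^*$ remains optimal whenever it takes values in that interval. This is the interior condition of [20]. By Theorem 3.6(ii), it is enough to check the deterministic inequalities $\delta_{\min}+\Theta/\kappa\le\bar\delta\le\delta_{\max}-\Theta/\kappa$. We do not treat binding bounds.

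## 5 Comparison with other polynomial quotes

Fix the volatility, the reference model and $\Theta$. Then $\delta^{(m)}$ is a polynomial of degree at most $m$ in the drift process, and

$$
|\delta^{(m)}-\delta^*|\le\frac{4\rho^{m+1}}{\nu\kappa(1-\rho)}
$$

for all $\lambda$, $I$ and $J$. The next result shows that no other choice of polynomials achieves such a uniform bound with a number smaller than $\rho$.

**Theorem 5.1 (Optimality of the rate).** *Fix $\kappa,b,\Theta>0$, $\gamma\ge0$ and an integer $m\ge0$. Take $T=Q_0=1$, $a=0$, $J=0$, $\sigma=\bar\sigma=\bar g=0$, and let $\mathbb G$ be the Brownian filtration. There are $\lambda$, $I$ and a finite set $\mathcal D$ of bounded drifts, each with range bound $\Theta$, such that every polynomial $P$ of degree at most $m$ on the span of $\mathcal D$ satisfies*

$$
\max_{g\in\mathcal D}\bigl|\delta^*(0,1)-P(g)\bigr|\ge\frac{\rho^{m+1}}{\nu\kappa(m+1)} .
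$$

*Proof.* Put $F(p)=\log\bigl(1+(e^{\nu\Theta}-1)p\bigr)$. We construct drifts $g^x$ that depend linearly on $x\in\{0,1\}^n$ and satisfy

$$
Y_0(1)=\text{const}\pm\nu^{-1}F(\bar x)+o(1),\qquad \bar x=\frac1n\sum_jx_j . \tag{5.1}
$$

Here the sign and the constant do not depend on $x$. The symbol $o(1)$ denotes an error that can be made arbitrarily small, uniformly in $x$, by the choice of a large $n$ and of $\lambda$ and $I$.

*Case $\eta\le1$.* Divide $[0,1]$ into $n$ equal intervals. Let $e_j$ be a Lipschitz function with values in $[0,1]$ that vanishes outside the interior of the $j$th interval and equals one on all but a fraction $1/n$ of it. Put $kg^x=\Theta\sum_jx_je_j'$. Then $k\int_0^ug^x_t\,dt\in[0,\Theta]$ for every $u$, so (R1) holds. The drift is deterministic, and formula (3.1), applied with this drift, gives

$$
Y_0(1)=\log\Bigl(G_1+C\int_0^1e^{\Theta\sum_jx_je_j(u)}du\Bigr).
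$$

Taking $n$ and $I(1)$ large gives (5.1).

*Case $\eta>1$.* Let $\iota$ be $\mathcal G_{1/2}$-measurable and uniform on $\{1,\dots,n\}$. Put $I=0$ and $kg_t^x=-2\Theta x_\iota\mathbf 1_{\{t\ge1/2\}}$. Again (R1) holds. Equation (3.3) gives $Y(1)\ge-\Theta$, so the integral of its exponential term lies in $[0,Ce^\Theta]$. Hence $Y_0(1)$ is within $Ce^\Theta$ of

$$
-\eta^{-1}\log\mathbb Ee^{\eta\Theta x_\iota}=-\nu^{-1}F(\bar x).
$$

Taking $\lambda$ small gives (5.1).

*Symmetrization.* Let $\mathcal D=\{g^x\}$, and let $P$ have maximal error $\varepsilon$. By (4.1) and (5.1), some polynomial in $x$ of degree at most $m$ is within $\nu\kappa\varepsilon+o(1)$ of $F(\bar x)$ on $\{0,1\}^n$. Average over independent Bernoulli$(p)$ coordinates. The polynomial becomes a polynomial $P_1(p)$ of degree at most $m$. The average of $F(\bar x)$ is the $n$th Bernstein polynomial of $F$, which tends uniformly to $F$. Therefore

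$$
\max_{[0,1]}|F-P_1|\le\nu\kappa\varepsilon+o(1),
$$

where the last term does not depend on $P$.

Substitute $p=(1-\cos\theta)/2$. Since $e^{\nu\Theta}-1=4\rho/(1-\rho)^2$,

$$
F(p)=\log\frac{1-2\rho\cos\theta+\rho^2}{(1-\rho)^2}=-2\log(1-\rho)-2\sum_{j\ge1}\frac{\rho^j}{j}\cos j\theta .
$$

The function $P_1(p)$ is orthogonal to $\cos(m+1)\theta$ on $[0,\pi]$. Integrating $F-P_1$ against this cosine gives

$$
\max_{[0,1]}|F-P_1|\ge\frac\pi2\,\frac{\rho^{m+1}}{m+1}.
$$

Since $\pi/2>1$, the claim follows once the $o(1)$ term is small enough. ∎

## 6 Long-horizon asymptotics

In this section $\gamma=0$ and the function $g$ is bounded. The signal is a càdlàg time-homogeneous $\mathbb G$-Markov process on $[0,\infty)$, with semigroup $(P_u)$ and invariant law $\varpi$. We assume uniform ergodicity: for some $L,\theta>0$ and all bounded measurable $f$,

$$
\|P_uf-\varpi(f)\|_\infty\le Le^{-\theta u}\|f\|_\infty . \tag{6.1}
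$$

Take the constant reference drift $\bar g=\varpi(g)$, and put

$$
\varphi=\int_0^\infty(P_ug-\bar g)\,du,\qquad\tau=T-t .
$$

Constants in the $O(\cdot)$ terms below are deterministic and independent of $t$ and $T$. By (6.1), the forecast satisfies $\phi_t=k\varphi(s_t)+O(e^{-\theta\tau})$. So (R2) holds with a $\Theta$ independent of $T$, and all the bounds in Theorem 3.6 are uniform in the horizon.

In particular, $\delta^*-\bar\delta=O(1)$. The growth rates found in [20, Section 6] for Cases I and II therefore hold for the stochastic problem, with the mean drift $\bar g$ in place of the current drift.

### 6.1 Centered signals

**Proposition 6.1 (Asymptotic quote).** *In Case I, assume (6.1) and $\bar g=0$. There is $\beta>0$ such that, as $\tau\to\infty$,*

$$
\delta^*(t,q)=\frac{\varphi(s_t)}b+\frac1\kappa\log\frac{\lambda\,\varpi(e^{-k\varphi})\,\tau}{q}+O(\tau^{-\beta}).
$$

*Proof.* Put $\Lambda_t=Ce^{-\phi_t}$, $\hat C=C\varpi(e^{-k\varphi})$ and $\chi_t=\mathbb E_t\int_t^T(\Lambda_u-\hat C)\,du$. By (6.1) and the estimate for $\phi$, we have $\chi=O(1)$. Define

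$$
\hat w(t,q)=\sum_{i=0}^qG_{q-i}\frac{(\hat C\tau)^i}{i!},\qquad
\omega_q=\frac{\hat w(\cdot,q-1)}{\hat w(\cdot,q)},\qquad\omega_0=0 .
$$

Both $w(t,q)$ and $\hat w(t,q)$ are comparable to $(1+\tau)^q$. For $q\ge1$, we have $\partial_t\log\hat w(t,q)=-\hat C\omega_q$, the function $\omega_q$ is comparable to $(1+\tau)^{-1}$, and $\partial_t\omega_q=O((1+\tau)^{-2})$.

Let $D(q)=Y(q)-q\phi-\log\hat w(\cdot,q)-\omega_q\chi$. Theorem 3.6 gives $D=O(1)$. From (3.3) and the product rule,

$$
D_t(q)=\mathbb E_t\int_t^T\Bigl(\Lambda\,\omega_q\bigl(e^{D(q-1)-D(q)+(\omega_{q-1}-\omega_q)\chi}-1\bigr)+\chi\,\partial_t\omega_q\Bigr)du .
$$

Since $D$ is bounded, the integrand equals

$$
\alpha_u\bigl(D_u(q-1)-D_u(q)\bigr)+O\bigl((1+T-u)^{-2}\bigr),
$$

where $\alpha$ is adapted and $c\le(1+T-u)\alpha_u\le1/c$ for some constant $c\in(0,1]$ common to all $q$.

Put $\beta=c/2$. Suppose that $D_u(q-1)=O((1+T-u)^{-\beta})$, which holds for $q=1$ because $D(0)=0$. Variation of constants gives

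$$
D_t(q)=O\Bigl(\int_0^\tau\Bigl(\frac{1+r}{1+\tau}\Bigr)^c(1+r)^{-1-\beta}dr\Bigr)=O\bigl((1+\tau)^{-\beta}\bigr).
$$

By induction this holds for all $q$. Insert it into (4.1), and use $-\log\omega_q=\log(\hat C\tau/q)+O(1/\tau)$ and $C=\lambda e^{-ka-1}$. ∎

A centered signal therefore has two effects. It shifts the quote by the expected total price move divided by $b$. It also multiplies the effective liquidity by $\varpi(e^{-k\varphi})$, which is at least one by Jensen's inequality, since $\varpi(\varphi)=0$.

### 6.2 The cost of freezing the signal

Let $\delta^{\mathrm{fr}}$ be the feedback obtained by inserting the current drift $g(s_t)$ into the unconstrained constant-coefficient quote.

**Proposition 6.2 (Loss of the frozen-signal quote).** *In Case I, let $s$ be an irreducible finite-state Markov chain with $\varpi(g)=0$ and $g\ne0$ in every state. As $T\to\infty$,*

$$
\mathrm{CE}_0(\delta^*)=X_0+Q_0M_0+\frac{bQ_0}\kappa\log T+O(1),
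\qquad
\mathrm{CE}_0(\delta^{\mathrm{fr}})=X_0+Q_0M_0+O(1).
$$

*Proof.* Such a chain satisfies (6.1). The first claim follows from Theorem 3.6(ii), because $w(0,Q_0)$ is comparable to $(1+T)^{Q_0}$.

For any admissible control,

$$
\mathrm{CE}_0(\delta)-X_0-Q_0M_0=\mathbb E\int_0^TQ_tg_t\,dt+\mathbb E\int_0^T(b\delta_t-a)\,dN_t-\mathbb E[Q_TI(Q_T)] .
$$

The last term is bounded. Let $T_j$ be the $j$th fill time, capped at $T$. The process $\phi_t+k\int_0^tg_u\,du$ is an $\mathbb F$-martingale. The first term therefore equals $k^{-1}\sum_{j\le Q_0}\mathbb E[\phi_0-\phi_{T_j}]$, which is $O(1)$.

It remains to bound the middle term for $\delta^{\mathrm{fr}}$. With a constant drift $g_0$, the solution of (3.1) is

$$
e^{kg_0q\tau}\sum_{i=0}^q\frac{G_{q-i}}{i!}\Bigl(C\int_0^\tau e^{-kg_0u}du\Bigr)^i .
$$

Its logarithm is $kg_0q\tau+O(1)$ if $g_0>0$, and $O(1)$ if $g_0<0$.

In states with negative drift, the frozen quote is thus bounded, and the at most $Q_0$ fills contribute $O(1)$. In states with positive drift, it equals $g(s_t)\tau/b+O(1)$. There $|b\delta_t-a|\lambda^\delta_t=O((1+\tau)e^{-c\tau})$ for some $c>0$, and the integral of this bound over $[0,T]$ is $O(1)$. ∎

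The frozen rule treats each favorable state as permanent and almost stops selling in it. It then sells in unfavorable states, at depths that do not grow with the time available. In the same model, Theorem 3.6(iii) shows that a single truncation order $m$ keeps the loss below any prescribed level for all horizons.

## 7 Conclusion

For bounded exogenous drift and volatility, and in the absence of binding quote bounds, the four execution problems of [20] have exact solutions as convergent series. The deterministic triangular system supplies both the leading term and the operator that generates the corrections. The truncation error is explicit, and its geometric rate is optimal among polynomial rules in the uniform sense of Theorem 5.1. Our argument does not give a convergent series for unbounded drifts or for binding quote bounds.

## Appendix A. Proofs

### A.1 Invariant intervals

**Lemma A.1.** *If $\Theta$ is a range bound, there are closed intervals $K_t(q)$, with bounded $\mathcal G_t$-measurable endpoints, that have the following properties.*

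*(a) $0\in K_t(0)\subset K_t(1)\subset\dots\subset K_t(Q_0)$, and each interval has length at most $\Theta$.*

*(b) Let $t\le u$, let $\beta$ be a random variable with values in $K_u(q)$, and put $\beta'=\beta+\int_t^uB_r(q)\,dr$. Then $\beta'\in K_t(q)$ if $\eta>0$, and $\mathbb E_t\beta'\in K_t(q)$ if $\eta=0$.*

*Proof.* Suppose that (R1) holds with the interval $[c,c+\Theta]$. Let $S^+_t(q)$ and $S^-_t(q)$ be the supremum and infimum of $\int_0^tB_r(R_r)\,dr$ over schedules with $R\ge q$. They are $\mathcal G_t$-measurable, because the integral is continuous in the finitely many jump times of $R$. Set

$$
K_t(q)=[\,c-S_t^-(q),\ c+\Theta-S_t^+(q)\,].
$$

These intervals increase with $q$ and have length at most $\Theta$. Any schedule on $[0,t]$ can be continued by zero, and $B(0)=0$, so $0\in K_t(0)$.

A schedule with $R\ge q$ can be continued by $q$. This gives

$$
S^+_u(q)\ge S^+_t(q)+\int_t^uB_r(q)\,dr,\qquad S^-_u(q)\le S^-_t(q)+\int_t^uB_r(q)\,dr .
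$$

Hence $\beta'\in K_t(q)$, and then also $\mathbb E_t\beta'\in K_t(q)$.

Suppose instead that (R2) holds with $\phi\in[\phi_-,\phi_+]$. Set $K_t(q)=q\,[\phi_t-\phi_+,\ \phi_t-\phi_-]$. Property (a) is immediate. Property (b) follows from $\mathbb E_t\bigl[q\phi_u+\int_t^uB_r(q)\,dr\bigr]=q\phi_t$. ∎

### A.2 A splitting scheme

Fix $t<T$ and $n\ge1$. Put $\varepsilon=(T-t)/n$ and $t_i=t+i\varepsilon$. For real $z$, set $y_n(q)=\log G_q$ and $y_i(0)=\tilde y_i(0)=0$. For $i<n$ and $q\ge1$, define

$$
\tilde y_i(q)=\mathcal C^q_{t_i}\Bigl[y_{i+1}(q)+\int_{t_i}^{t_{i+1}}A^z_u(q)\,du\Bigr],
\qquad
y_i(q)=\log\bigl(e^{\tilde y_i(q)}+C\varepsilon\,e^{\tilde y_i(q-1)}\bigr). \tag{A.1}
$$

**Lemma A.2.** *For each real $z$, $y_0(q)\to Y^z_t(q)$ in $L^\infty$ as $n\to\infty$.*

*Proof.* Below, $L$ denotes constants independent of $n$ and $i$. Put

$$
\Delta_i(q)=y_i(q)-\tilde y_i(q)=\log\bigl(1+C\varepsilon e^{\tilde y_i(q-1)-\tilde y_i(q)}\bigr)\ge0 .
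$$

This variable is $\mathcal G_{t_i}$-measurable, so the properties of $\mathcal C^q$ give

$$
y_i(q)=\mathcal C^q_{t_i}\Bigl[\log G_q+\int_{t_i}^TA_u^z(q)\,du+\sum_{j=i}^{n-1}\Delta_j(q)\Bigr]. \tag{A.2}
$$

The same formula without the term $j=i$ gives $\tilde y_i(q)$. Thus $-L_0\le\tilde y_i(q)\le y_i(q)$, with $L_0$ as in Lemma 3.1.

If $y_j(q-1)\le L$ for all $j$, then $\Delta_j(q)\le C\varepsilon e^{L+L_0}$, and (A.2) bounds $y_i(q)$ from above. By induction on $q$, the scheme is uniformly bounded and $\Delta_j=O(\varepsilon)$. Consequently

$$
\Delta_j(q)=C\varepsilon\,e^{y_j(q-1)-y_j(q)}+O(\varepsilon^2). \tag{A.3}
$$

We next bound the oscillation of the exact solution within the time steps. For an inventory level $p\ge1$, put

$$
O_i(p)=\sum_{j=i}^{n-1}\int_{t_j}^{t_{j+1}}|Y_u^z(p)-Y^z_{t_j}(p)|\,du .
$$

By (3.2), $U(Y^z(p))$ is a bounded $\mathbb P^p$-martingale $\mathcal M$ plus a uniformly Lipschitz process. The function $U^{-1}$ is Lipschitz on its range. The Cauchy–Schwarz inequality and orthogonality of martingale increments give

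$$
\mathbb E^p_{t_i}\bigl[O_i(p)^2\bigr]\le L\varepsilon^2+L\varepsilon\sum_{j=i}^{n-1}\mathbb E^p_{t_i}\bigl|\mathcal M_{t_{j+1}}-\mathcal M_{t_j}\bigr|^2\le L\varepsilon .
$$

The conditional density of $\mathbb P^q$ with respect to $\mathbb P^p$, given $\mathcal G_{t_i}$, has conditional second moment at most $\exp(\gamma^2(q-p)^2\|\sigma\|_\infty^2T)$ under $\mathbb P^p$. Hence $\mathbb E^q_{t_i}O_i(p)\le L\sqrt\varepsilon$ for all $p$ and $q$.

On uniformly bounded variables, $|\mathcal C^q_{t_i}[\xi]-\mathcal C^q_{t_i}[\xi']|\le L\,\mathbb E^q_{t_i}|\xi-\xi'|$. Compare (A.2) with (3.3), using (A.3) and the oscillation bound. For $e_i=\max_q\|y_i(q)-Y^z_{t_i}(q)\|_\infty$, we obtain

$$
e_i\le L\sqrt\varepsilon+L\varepsilon\sum_{j=i}^{n-1}e_j .
$$

Once $L\varepsilon\le1/2$, the discrete Gronwall inequality gives $e_0=O(\sqrt\varepsilon)$. ∎

### A.3 Proof of Proposition 3.5

The case $t=T$ is trivial, so fix $t<T$. We work in the Banach algebra of complex-valued $L^\infty$ variables. There the exponential is entire, and the principal logarithm $\operatorname{Log}$ is holomorphic on the open set of variables whose real part has positive essential infimum.

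We claim that $y_i(q)$ extends holomorphically to $z\in\mathbb S$, with

$$
\operatorname{Im}y_i(q)\in(\operatorname{Im}z)\,K_{t_i}(q), \tag{A.4}
$$

and that the same holds for $\tilde y_i(q)$ when $i<n$. For $q=0$, and for $i=n$, the variables are real constants and the claim follows from Lemma A.1(a). Assume the claim at step $i+1$. Fix $q\ge1$, and let $c$ and $r$ be the midpoint and half-length of $K_{t_i}(q)$. Both are bounded and $\mathcal G_{t_i}$-measurable, neither depends on $z$, and $r\le\Theta/2$.

*The certainty equivalent.* The variable

$$
\xi(z)=y_{i+1}(q)+\int_{t_i}^{t_{i+1}}A_u^z(q)\,du
$$

is holomorphic in $z$. If $\eta=0$, then $\tilde y_i(q)=\mathbb E_{t_i}\xi(z)$ is holomorphic, and it satisfies (A.4) by Lemma A.1(b).

If $\eta>0$, the same lemma gives $|\operatorname{Im}(\xi(z)-zc)|\le r|\operatorname{Im}z|$. So $e^{-\eta(\xi(z)-zc)}$ lies in the sector about the positive axis with half-angle

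$$
\vartheta=\eta r|\operatorname{Im}z|\le\tfrac12\nu\Theta|\operatorname{Im}z|<\frac\pi2 .
$$

For fixed $z$, its modulus is bounded away from zero, and hence so is its real part. The sector is described by $|\operatorname{Im}\cdot|\le\tan\vartheta\,\operatorname{Re}\cdot$, and $\vartheta$ is $\mathcal G_{t_i}$-measurable. Conditional expectation therefore preserves both the sector and the lower bound on the real part. It follows that

$$
\tilde y_i(q)=zc-\frac1\eta\operatorname{Log}\mathbb E^q_{t_i}e^{-\eta(\xi(z)-zc)}
$$

is holomorphic on $\mathbb S$ and satisfies (A.4). It agrees with (A.1) for real $z$.

*The linear update.* The preceding step applies to every inventory level. Since $K_{t_i}(q-1)\subset K_{t_i}(q)$, both $e^{\tilde y_i(q)-zc}$ and $e^{\tilde y_i(q-1)-zc}$ lie in the sector of half-angle $r|\operatorname{Im}z|\le\frac12\Theta|\operatorname{Im}z|<\pi/2$. Their real parts are bounded away from zero. Hence

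$$
y_i(q)=zc+\operatorname{Log}\bigl(e^{\tilde y_i(q)-zc}+C\varepsilon\,e^{\tilde y_i(q-1)-zc}\bigr)
$$

is holomorphic, satisfies (A.4), and agrees with (A.1) for real $z$. This completes the induction.

*Passage to the limit.* The three numbers $0$, $\operatorname{Im}y_0(q-1)$ and $\operatorname{Im}y_0(q)$ all lie in $(\operatorname{Im}z)K_t(q)$. So $y_0(q)$ and $y_0(q)-y_0(q-1)$ satisfy the hypotheses of Lemma 3.4 for every $n$. That lemma gives

$$
\bigl\|y_0(q)|_{z=\psi(\zeta)}\bigr\|_\infty\le\bigl\|y_0(q)|_{z=0}\bigr\|_\infty+\frac{4|\zeta|}{\nu(1-|\zeta|)} .
$$

By Lemma A.2, the first term on the right is bounded in $n$. The sequence is therefore locally uniformly bounded on $\mathbb S$.

We now use Vitali's theorem in the form of [1, Theorem 2.1]. It states that a locally uniformly bounded sequence of holomorphic functions from a connected open subset of $\mathbb C$ to a Banach space converges locally uniformly to a holomorphic function, provided that it converges on a set with an accumulation point in the domain.

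By Lemma A.2, our sequence converges on $\mathbb R$ to $Y_t^z(q)$. Its limit on $\mathbb S$ is thus a holomorphic extension of $Y^z_t(q)$. The bounds on the imaginary parts pass to the limit, for $Y^z_t(q)$ and for $Y^z_t(q)-Y^z_t(q-1)$. ∎
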